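# The Exact Constant Step Size: Minimax Optimality Among All Algorithms in Non-Convex Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumder et al. proposed an "exact" constant step size for Adam and reported that it reduces the gradient norm faster than common schedulers. Their step size minimises an upper bound, which leaves open whether another schedule or optimiser does better. We answer this question under their smoothness assumption, the descent inequality with constant $K$. **(i)** We determine the minimax risk exactly, for every horizon $T$, batch size $B$, initial gap $\Delta$ and noise variance $\sigma^2$. The smallest expected squared gradient norm that any algorithm can guarantee in all dimensions is the positive root $\epsilon^2$ of
$$\epsilon^2+\frac{T\epsilon^4}{\epsilon^2+\sigma^2/B}=2K\Delta ,$$
and mini-batch SGD with one explicit constant step size attains it. **(ii)** The lower bound holds for additive isotropic Gaussian noise and for arbitrary parallel queries. It survives any fixed number of bits of advice about the loss. Its proof reduces optimisation to tracking a hidden random walk, and identifies the optimal step size with a Kalman gain. **(iii)** For bounded stochastic gradients, the optimal value is attained asymptotically by Adam with a large stabiliser, and by a rule that knows neither $K$ nor $\sigma$.

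**Keywords:** step size · non-convex · minimax risk · lower bound · Adam

## 1 Introduction

Training a model means minimising a non-convex loss $\mathcal L:\mathbb R^d\to\mathbb R$ from noisy gradients. Stochastic gradient descent (SGD) uses the update $w_{t+1}=w_t-\alpha g_t$, where $g_t$ is a mini-batch gradient at $w_t$. Adam [2] adds momentum and a diagonal preconditioner (**Algorithm 1**). Both need a step size, and a large part of the cost of training goes into choosing it.

> **Algorithm 1: Adam, in the form studied in [1]**
>
> **Input:** $\alpha,\rho>0$, $\beta_1,\beta_2\in[0,1)$, $w_0$. Set $m_{-1}=v_{-1}=0$.
>
> **For** $t=0,\dots,T-1$, with all operations coordinatewise:
> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 2. $w_{t+1}=w_t-\alpha\, m_t/(\sqrt{v_t}+\rho)$.

Ghadimi and Lan [3] showed that SGD with a suitable constant step size reaches squared gradient norm $O(\sqrt{K\Delta\sigma^2/T})$. Mazumder et al. [1] derived a step size of the same form for Adam and compared it with seven schedulers. Results on the optimality of such step sizes fall into two categories.

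**(B1) Sharp bounds for particular methods.** Drori and Shamir [4] showed that the bound of [3] is tight for SGD up to a factor $2\sqrt2$. The exact worst case of noiseless gradient descent is known from Abbaszadehpeivasti, de Klerk and Zamani [5] and Rotaru, Glineur and Patrinos [6]. Grimmer and Shen [7] recently found exactly optimal SGD schedules for smooth convex losses. These results do not exclude a better algorithm of another kind.

**(B2) Bounds for all algorithms, up to constants.** Carmon et al. [8] and Arjevani et al. [9] proved that the orders $\epsilon^{-2}$ and $\epsilon^{-4}$ are optimal. Their constants are several orders of magnitude away from the upper bounds, so they cannot distinguish one reasonable optimiser from another. The noise in [9] also depends on the query point and is occasionally very large.

A result that is both exact and valid for all algorithms is known in deterministic smooth convex minimisation, by Drori [10] and Kim and Fessler [11]. We prove such a result for non-convex stochastic optimisation. To our knowledge it is the first exact minimax value for finding stationary points of non-convex functions, with or without noise.

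**NOTE:** As in [1], smoothness here means the descent inequality (1) below, which bounds curvature from above only. This is also the only smoothness property that the proof in [3] uses. The lower bounds in [4, 8, 9] concern the smaller class of losses with $K$-Lipschitz gradient. We do not determine the exact value for that class.

## 2 Motivation & Contributions

The stated aim of [1] is to identify the optimal constant step size. That paper closes with two open questions: whether its rate can be tightened, and how the rate depends on the batch size. An upper bound cannot settle whether a step size is optimal. For that we need the best guarantee available to any method, including schedulers, momentum, preconditioning and restarts.

**A summary of our contributions:**

1. We compute this guarantee exactly and show that a constant step size attains it (**Theorems 1 and 2**). Theorem 1 is the classical argument, optimised for finite $T$. The matching lower bound, Theorem 2, is our main result.
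2. We obtain the exact trade-off between batch size and number of iterations (**Section 4.2**), and the asymptotically optimal layerwise step sizes (**Corollary 1**).
3. We show that Adam attains the optimal value asymptotically for all $\beta_1,\beta_2$ when $\rho$ is large, without the sign condition of [1] (**Theorem 3**).
4. We give a step size rule with the same asymptotic guarantee that needs no estimate of $K$ or $\sigma$ (**Theorem 4**).

## 3 Optimality Guarantee With a Fixed Step Size

### 3.1 Conditions and Main Theorems

Fix $K,\Delta>0$, $\sigma\ge0$ and integers $T,B\ge1$. We assume the following.

1. The loss is continuously differentiable, and for all $x,y\in\mathbb R^d$,
$$\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac K2\|y-x\|^2. \tag{1}$$
2. The initial point $w_0=0$ satisfies $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.
3. A query at $w$ returns a vector $g$ with $\mathbb E g=\nabla\mathcal L(w)$ and $\mathbb E\|g-\nabla\mathcal L(w)\|^2\le\sigma^2$. Each query uses fresh, independent randomness.

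An *algorithm* runs for $T$ rounds. In each round it queries $B$ points, which need not coincide. It then outputs a point $\hat w$. The queries and the output are arbitrary measurable functions of the answers from earlier rounds and of a private random seed. The *minimax risk* is
$$\mathcal R=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{losses, oracles}}\ \mathbb E\|\nabla\mathcal L(\hat w)\|^2 .$$

Write $s^2=\sigma^2/B$ and
$$\Psi(r)=r^2+\frac{Tr^4}{r^2+s^2}.$$
This function increases continuously from $0$ to $\infty$ on $r>0$. Let $\epsilon_*$ solve $\Psi(\epsilon_*)=2K\Delta$. Explicitly, and with two further definitions,
$$\epsilon_*^2=\frac{2K\Delta-s^2+\sqrt{(2K\Delta+s^2)^2+8TK\Delta s^2}}{2(T+1)},\qquad p=\frac{\epsilon_*^2}{\epsilon_*^2+s^2},\qquad \alpha_*=\frac pK. \tag{2}$$

**Theorem 1. A constant step size attains $\epsilon_*^2$.** *Run SGD with batch size $B$ and step size $\alpha_*$. Draw $\hat w$ from $w_0,\dots,w_T$, giving weight $2p-p^2$ to each of $w_0,\dots,w_{T-1}$ and weight $1$ to $w_T$. Under Conditions 1–3,*
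$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le\epsilon_*^2 .$$

**Theorem 2. No algorithm does better.** *Let $0<\epsilon<\epsilon_*$ and $\zeta\in(0,1)$. For every sufficiently large $d$ there is a probability distribution over losses on $\mathbb R^d$ with the following properties.*

*(a) Each loss is $C^\infty$, satisfies Conditions 1 and 2, has a minimiser, and obeys $\|\nabla\mathcal L\|\le7\sqrt{K\Delta}$ everywhere.*

*(b) Let the oracle return $\nabla\mathcal L(w)+\xi$ with independent $\xi\sim N(0,\frac{\sigma^2}{d}I_d)$. For every algorithm, with probability at least $1-\zeta$, the gradient norm is at least $\epsilon$ at every query and at the output.*

*Consequently $\mathcal R=\epsilon_*^2$.*

**Remark 1 (idea of the proof).** Take $K=1$. The hard loss is a smoothed minimum of parabolic wells, centred at the nodes of a branching Gaussian random walk. Whenever a query comes within about $\epsilon$ of a centre, the well of one of its two children lies lower. Hence the gradient stays large until a leaf is reached, and a walk of total variance $2\Delta$ fits into a gap of $\Delta$.

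A stochastic gradient is a noisy measurement of the active centre. The walk advances only as fast as the algorithm reduces its uncertainty about that centre. One round reduces a variance of $\epsilon^2$ by at most $\epsilon^4/(\epsilon^2+s^2)$. The Kalman filter [13] achieves this reduction with gain $\epsilon^2/(\epsilon^2+s^2)$, and its update is an SGD step of that size.

Several ingredients have precedents. Hiding random directions in high dimension is standard [15, 8]. Limits on tracking through a noisy channel are studied in control theory [14]. Concealing stationary points at sharp kinks is in the spirit of Kornowski and Shamir [16]. Trees with orthogonal increments appear in hardness results for spin glasses [17].

**Remark 2 (bounded stochastic gradients).** Let $\sigma>0$. Apply Theorem 2 with a slightly smaller $\sigma'<\sigma$, and replace $\xi$ by $0$ whenever $\|\xi\|>\sigma$. The noise remains centred, and the probability of any replacement tends to zero as $d\to\infty$. Since $\epsilon_*$ is continuous in $\sigma$, we still have $\mathcal R=\epsilon_*^2$ under the extra condition
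$$\|g\|\le\gamma\quad\text{almost surely at every query point}, \tag{3}$$
for any $\gamma\ge\sigma+7\sqrt{K\Delta}$.

### 3.2 Analysis of the Constant Step Size

For fixed $s>0$ and $T\to\infty$, equation (2) gives
$$\epsilon_*^2=\sqrt{\frac{2K\Delta s^2}{T}}+O(T^{-1}),\qquad \alpha_*=\sqrt{\frac{2\Delta}{Ks^2T}}+O(T^{-1}).$$
The step size of [1] is $\rho\sqrt{2\Delta/(K\gamma^2T)}$. It equals $\rho$ times the leading term of $\alpha_*$ when $\gamma$ is used as the bound on $s$. The next theorem shows that a step size of this form is asymptotically optimal.

**Theorem 3. Adam attains the minimax risk asymptotically.** *Assume Conditions 1–3 with $\sigma>0$, and (3). Let $\beta_1,\beta_2\in[0,1)$, $\rho\ge T^{3/4}$ and $\alpha=\rho\sqrt{2\Delta/(Ks^2T)}$. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\epsilon_*^2+O(T^{-3/4}),$$
*where the implied constant depends only on $K,\Delta,s,\gamma,\beta_1$.*

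For such $\rho$, Adam is close to SGD with momentum. Some restriction on its parameters is needed, since Adam can fail to converge [18].

### 3.3 Doing Without the Lipschitz Constant

To implement their step size, the authors of [1] replace $K$ by the largest gradient norm seen at random initialisations. That statistic targets $\sup\|\nabla\mathcal L\|$, which is a different quantity from the constant in (1). **Algorithm 2** avoids estimating $K$. It needs only $\Delta$, which can be taken as $\mathcal L(w_0)$ for a non-negative loss. Its step size is a horizon-scaled form of Polyak's [19], computed from the smallest gradient norm measured so far.

> **Algorithm 2: Step size from the smallest measured gradient**
>
> **Input:** $T,\Delta,w_0$. Set $J=\lceil T^{1/8}\rceil$, $m=\lceil T^{3/4}\rceil$, $n=\lfloor T/J\rfloor-m$ and $H_0=T$.
>
> **For** epochs $j=1,\dots,J$:
> 1. Continue SGD for $n$ steps with step size $2\Delta/(nJH_{j-1})$.
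> 2. Draw $z_j$ uniformly from the $n$ points just queried. Let $\hat g_j$ be the average of $m$ fresh mini-batch gradients at $z_j$.
> 3. Set $H_j=\min(H_{j-1},\|\hat g_j\|^2)$, and stop if $H_j=0$.
>
> **Output** the $z_j$ with the smallest $\|\hat g_j\|$.

**Theorem 4. Not knowing $K$ and $\sigma$ costs nothing asymptotically.** *Assume Conditions 1–3 with $\sigma>0$, and (3). For large $T$, Algorithm 2 uses at most $T$ rounds, and*
$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le(1+o(1))\,\epsilon_*^2\qquad(T\to\infty),$$
*uniformly over dimensions, losses and oracles with the given $K,\Delta,s,\gamma$.*

Grid-search methods [20, 21] do not need $\Delta$, but their bounds lose a logarithmic factor in the leading term.

## 4 Consequences

### 4.1 Full-Batch Setting

For $\sigma=0$, equation (2) gives $\alpha_*=1/K$ and
$$\mathcal R=\frac{2K\Delta}{T+1}.$$
Thus gradient descent with step size $1/K$ is exactly optimal among all randomised algorithms. The value does not depend on $B$, so parallel queries do not help.

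### 4.2 Mini-Batch Setting

Let $0<\epsilon^2<2K\Delta$ and $B_c=\sigma^2/\epsilon^2$. By Theorems 1 and 2, risk $\epsilon^2$ is achievable in all dimensions if and only if
$$T\ \ge\ \Big(\frac{2K\Delta}{\epsilon^2}-1\Big)\Big(1+\frac{B_c}{B}\Big).$$
At equality the optimal step size is $K^{-1}/(1+B_c/B)$. McCandlish et al. [12] obtained relations of this shape from a one-step quadratic model and observed them empirically. Here they hold as exact minimax statements over all parallel algorithms.

### 4.3 Effect of Tuning and Side Information

Suppose that an adviser sees the loss and all the noise, and sends the algorithm $b$ bits during the run. The bits may encode loss values, estimates of Lipschitz constants, or the best schedule for this particular loss, each to finite precision.

Fixing the bits in advance gives $2^b$ ordinary algorithms, and the advised run coincides with one of them. Apply Theorem 2 with $\zeta2^{-b}$ in place of $\zeta$ and take a union bound. For every fixed $b$, the minimax risk is still $\epsilon_*^2$.

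### 4.4 Layerwise Step Sizes

Split $w$ into layers $w^1,\dots,w^\ell$. Replace the last term of (1) by $\sum_j\frac{K_j}2\|y^j-x^j\|^2$, and let the noise in layer $j$ have variance at most $\sigma_j^2$, where $K_j,\sigma_j>0$. Measure stationarity by $\sum_j\pi_j\|\nabla_j\mathcal L\|^2$ with weights $\pi_j>0$, and put $Q=\sum_j\pi_j^2K_j\sigma_j^2/B$.

**Corollary 1.** *As $T\to\infty$, the minimax risk over all layer dimensions is $(1+o(1))\sqrt{2\Delta Q/T}$. It is attained by SGD with the constant step size $\pi_j\sqrt{2\Delta/(QT)}$ in layer $j$.*

For the Euclidean gradient norm all $\pi_j$ equal $1$. One common step size is then asymptotically optimal, however much the layers differ in curvature and noise.

## 5 Conclusion and Limitations

Under the descent inequality, an exact constant step size exists in a strong sense. It is given by (2), and no algorithm has a better dimension-free guarantee at any horizon, batch size or noise level.

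**Limitations:** **(i)** The hard losses have Lipschitz gradients, but their negative curvature is far larger than $K$. For $K$-Lipschitz gradients the value can be smaller: without noise, gradient descent then achieves $4K\Delta/(3T+2)$ [5]. **(ii)** The lower bound needs a large dimension and fresh samples. It does not cover variance reduction that evaluates one sample at several points, or oracles restricted by the sign condition of [1]. **(iii)** The results concern the worst-case gradient norm. They do not rank optimisers on a given network.

## Appendix

### A Proofs

Auxiliary symbols are local to each proof. Along a run of SGD or Adam we write $\nabla_t=\nabla\mathcal L(w_t)$. The mini-batch gradient $g_t$ has conditional mean $\nabla_t$ and conditional variance at most $s^2$.

#### Proof of Theorem 1

Taking $y=x-\nabla\mathcal L(x)/K$ in (1) gives
$$\|\nabla\mathcal L(x)\|^2\le2K(\mathcal L(x)-\inf\mathcal L). \tag{4}$$
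Let $G_t=\mathbb E\|\nabla_t\|^2$. Applying (1) to one step of size $p/K$ gives
$$2K\,\mathbb E[\mathcal L(w_t)-\mathcal L(w_{t+1})]\ge(2p-p^2)G_t-p^2s^2 .$$
All these expectations are finite, by induction and (4). Sum over $t<T$ and use (4) at $w_T$:
$$(2p-p^2)\sum_{t<T}G_t+G_T\le2K\Delta+Tp^2s^2 .$$
By definition, $2K\Delta=\epsilon_*^2(1+Tp)$ and $ps^2=(1-p)\epsilon_*^2$. The right side therefore equals $\epsilon_*^2\,(1+T(2p-p^2))$. Dividing by the total weight $1+T(2p-p^2)$ proves the claim. ∎

#### Proof of Theorem 2

If $\mathcal L_1$ satisfies Conditions 1 and 2 with constants $(1,K\Delta)$, then $\mathcal L(w)=\mathcal L_1(Kw)/K$ satisfies them with $(K,\Delta)$, and $\nabla\mathcal L(w)=\nabla\mathcal L_1(Kw)$. We may therefore take $K=1$. Then $\epsilon_*^2\le2\Delta$.

**Step 1: Parameters.** Put
$$h=(\epsilon_*-\epsilon)/6,\qquad r=\epsilon+2h,\qquad R=r+3h<\epsilon_* .$$
Choose $S$ with $\Psi(R)<S<2\Delta$, and an integer $M$ with $\eta:=\sqrt{S/M}\le h$. Choose $\tau>0$ so small that
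$$1-M\tau\ge0.9,\qquad(1-M\tau)(r-h)\ge\epsilon,\qquad S+M\tau r^2<2\Delta. \tag{5}$$
Then choose $\kappa>0$ so small that
$$S+M\tau r^2+3\kappa\le2\Delta, \tag{6}$$
$$\tfrac\tau2(y^2-r^2)+2\kappa<0\quad\text{for }0\le y\le r-h, \tag{7}$$
$$\tfrac\tau2(y^2-r^2)-\kappa y-2\kappa>0\quad\text{for }y\ge r+h. \tag{8}$$
Condition (8) can be met because $(y^2-r^2)/(y+2)$ is positive and increasing on $y\ge r+h$.

None of these choices depends on $d$. The dimension $d$ and a smoothing radius $0<\omega\le\min(h,\sqrt\kappa)$ are chosen in Step 4.

**Step 2: The loss.** Let $V$ be the complete binary tree of depth $M$, with root $o$. Write $|\nu|$ for the depth of a node $\nu$. An internal node has children $\nu+$ and $\nu-$.

Draw, all independently, an increment $u_\nu\sim N(0,\frac{\eta^2}dI_d)$ for each internal node and an offset $e_\nu$ uniform on $[0,\kappa]$ for each node. Define centres, curvatures and heights by
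$$\theta_o=0,\quad\theta_{\nu\pm}=\theta_\nu\pm u_\nu,\qquad a_k=1-(M-k)\tau,\qquad c_0=0,\quad c_{k+1}=c_k-\tfrac12a_{k+1}\eta^2-\tfrac12\tau r^2 .$$
With $A=2\sqrt\Delta$, define
$$q_\nu(x)=\tfrac12a_{|\nu|}\|x-\theta_\nu\|^2+c_{|\nu|}+e_\nu\quad(\nu\in V),\qquad q_\infty(x)=A\sqrt{A^2+\|x\|^2}.$$
The function $q_\infty$ serves only to keep the gradient bounded. Call the elements of $V\cup\{\infty\}$ *labels*, and set
$$F=\min_\lambda q_\lambda,\qquad\mathcal L=F*\varphi,$$
where $\varphi$ is an even $C^\infty$ probability density supported in the ball of radius $\omega$. A label $\lambda$ is *active* at $x$ if $q_\lambda(x)=F(x)$.

Each $q_\lambda-\frac12\|\cdot\|^2$ is concave. Minima and convolution with $\varphi$ preserve this property, so the smooth function $\mathcal L$ satisfies (1). It is coercive, so it has a minimiser. Moreover,
$$\mathcal L(0)\le(q_o*\varphi)(0)\le\kappa+\tfrac12\omega^2\le\tfrac32\kappa,\qquad\inf\mathcal L\ge c_M\ge-\tfrac12(S+M\tau r^2).$$
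By (6), Condition 2 holds, and $c_k\ge-\Delta$ for all $k$.

**Step 3: Geometry.** Let $E_0$ be the event that $\big|\|u_\nu\|^2-\eta^2\big|\le\kappa$ for all internal $\nu$ and $\|\theta_\nu\|\le\frac34A$ for all $\nu$. We have $\mathbb E\|\theta_\nu\|^2\le S<(\frac34A)^2$, so $\mathbb P(E_0)\to1$ as $d\to\infty$ by the law of large numbers. On $E_0$ the following four facts hold.

**(G1)** *If $\lambda$ is active at $x$, then $\|\nabla q_\lambda(x)\|\le\Gamma:=7\sqrt\Delta$. Hence $F$ and $\mathcal L$ are $\Gamma$-Lipschitz.*

This is clear for $\lambda=\infty$. For a node $\lambda$, put $z=x-\theta_\lambda$. Then
$$0.45\|z\|^2-\tfrac14A^2\le q_\lambda(x)\le q_\infty(x)\le A^2+A\|z\|+\tfrac34A^2,$$
which forces $\|z\|\le3.5A=\Gamma$.

**(G2)** *If $\lambda$ is active at $x$ and is not a leaf, then $\|\nabla(q_\lambda*\varphi)(x)\|\ge\epsilon$.*

Let $\nu$ be an internal node of depth $k$, and put $z=x-\theta_\nu$. Expanding the squares gives
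$$q_{\nu\pm}(x)-q_\nu(x)=\tfrac\tau2(\|z\|^2-r^2)\mp a_{k+1}\langle z,u_\nu\rangle+\delta_\pm, \tag{9}$$
where $\delta_\pm=\frac12a_{k+1}(\|u_\nu\|^2-\eta^2)+e_{\nu\pm}-e_\nu$ satisfies $|\delta_\pm|\le2\kappa$.

If $\nu$ is active, (9) is non-negative for both signs. For one sign the inner-product term is non-positive, so (7) gives $\|z\|>r-h$. Since $\varphi$ is even, $\nabla(q_\nu*\varphi)(x)=a_kz$, and this has norm at least $\epsilon$ by (5).

If $\|x\|\le A$, then $q_o(x)\le\frac12A^2+\kappa<A^2\le q_\infty(x)$. So $\infty$ is active only where $\|x\|>A$. There $\|\nabla q_\infty\|\ge A/\sqrt2\ge\epsilon_*$. As $\nabla q_\infty$ is $1$-Lipschitz, smoothing changes it by at most $\omega\le h$.

**(G3)** *If a child of $\nu$ is active at $x$ and $|\langle x-\theta_\nu,u_\nu\rangle|\le\kappa\|x-\theta_\nu\|$, then $\|x-\theta_\nu\|<r+h$.*

For that child (9) is non-positive, so the claim follows from (8).

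**(G4)** *Put $\chi=4\Gamma\omega+4\omega^2$. If the values $q_\lambda(x)$ differ pairwise by more than $\chi$, then $\nabla\mathcal L(x)=\nabla(q_\lambda*\varphi)(x)$ for the active label $\lambda$.*

Let $\lambda'$ be active at a point $y$ with $\|y-x\|\le2\omega$. Both functions have curvature at most $1$, so (G1) gives
$$q_{\lambda'}(x)\le q_{\lambda'}(y)+\tfrac\chi2\le q_\lambda(y)+\tfrac\chi2\le q_\lambda(x)+\chi .$$
Hence $\lambda'=\lambda$. Thus $F=q_\lambda$ on the ball of radius $2\omega$ around $x$, which proves the claim.

The distribution in the theorem is the law of $\mathcal L$ given $E_0$. Part (a) is now proved.

**Step 4: Scripted runs.** Fix an algorithm, and regard its output as the single query of round $T+1$. In this step we do not condition on $E_0$.

A *script* assigns a label $\lambda_{t,i}$ to each pair $(t,i)$ with $1\le t\le T$ and $1\le i\le B$. The *scripted run* uses the same seed and the same noise vectors $\xi_{t,i}$ as the true run. Its $(t,i)$-th query $x$ receives the answer
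$$\nabla(q_{\lambda_{t,i}}*\varphi)(x)+\xi_{t,i},$$
whether or not that label is active.

Fix a script. Put $Z_{t,i}=a_{|\nu|}\theta_\nu$ if $\lambda_{t,i}=\nu\in V$, and $Z_{t,i}=0$ if $\lambda_{t,i}=\infty$. Each answer is a fixed function of $x$ minus
$$Y_{t,i}:=Z_{t,i}-\xi_{t,i}.$$
Let $\mathcal F_t$ be generated by the seed and by the $Y_{t',i}$ with $t'\le t$. The queries of round $t$ are $\mathcal F_{t-1}$-measurable.

The $\theta_\nu$ and $Y_{t,i}$ are fixed linear combinations of the increments and the noise. After multiplication by $\sqrt d$, their $d$ coordinates are independent copies of one *scalar model*, in which $u_\nu\sim N(0,\eta^2)$ and $\xi_{t,i}\sim N(0,\sigma^2)$.

Let $P_t(\nu)$ be the conditional variance of $\theta_\nu$ in the scalar model, given the observations of rounds $1,\dots,t$. It is deterministic, independent of $d$ and non-increasing in $t$, with $P_0(\nu)=|\nu|\eta^2\le S$. Given $\mathcal F_t$, the vector $\theta_\nu$ is Gaussian with covariance $\frac1dP_t(\nu)I_d$.

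Say that $\nu$ is *touched by round $t$* if some label of rounds $1,\dots,t$ is a strict descendant of $\nu$. Descendants of an untouched node are untouched, and the observations involve only increments of touched nodes. Therefore:

**(I)** *If $\nu$ is not touched by round $t$, then the increments at $\nu$ and its descendants are independent of $(\mathcal F_t,\theta_\nu)$.*

For each query $x$ of the scripted run, made in a round $t\le T+1$, consider three events.

- **(E1)** $\|x-\theta_\nu\|\ge\sqrt{P_{t-1}(\nu)}-h$ for all $\nu\in V$.
- **(E2)** $|\langle x-\theta_\nu,u_\nu\rangle|\le\kappa\|x-\theta_\nu\|$ for all internal $\nu$ not touched by round $t-1$.
- **(E3)** The values $q_\lambda(x)$ differ pairwise by more than $\chi$.

For (E1), condition on $\mathcal F_{t-1}$ and project $x-\theta_\nu$ onto a hyperplane orthogonal to $x-\mathbb E[\theta_\nu\mid\mathcal F_{t-1}]$. The squared norm of the projection is distributed as $P_{t-1}(\nu)W/d$, where $W$ is chi-squared with $d-1$ degrees of freedom. So each node fails with probability at most $\mathbb P(\sqrt{W/d}<1-h/\sqrt S)$, which tends to zero as $d\to\infty$.

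For (E2), fact (I) shows that $u_\nu$ is independent of $x-\theta_\nu$. So each node fails with probability at most $2\exp(-\kappa^2d/(2\eta^2))$.

For (E3), the scripted queries and the centres are independent of the offsets. Every pair of labels contains a node, which has its own uniform offset. So each pair fails with probability at most $2\chi/\kappa$.

These bounds do not depend on the algorithm. The numbers of scripts, queries and labels are finite and do not depend on $d$ or $\omega$. Let $E$ be the event that (E1)–(E3) hold for all queries of all scripted runs. By a union bound, we can fix $\omega$ so small that, for all large $d$,
$$\mathbb P(E^c)\le\zeta/2\quad\text{and}\quad\mathbb P(E_0)\ge1/2 .$$
Then $\mathbb P(E\mid E_0)\ge1-\zeta$.

**Step 5: The true run is a scripted run.** Fix an outcome in $E_0\cap E$. Give each query of the true run, including the output, a label that is active at it. The labels of rounds $1,\dots,T$ form a script.

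The true run coincides with the run for this script, by induction on $t$. If the answers agree before round $t$, then the queries of round $t$ agree. By (E3) and (G4), so do the answers of round $t$. The same two facts show that
$$\nabla\mathcal L(x)=\nabla(q_\lambda*\varphi)(x) \tag{10}$$
at every query $x$ with label $\lambda$, including the output.

From now on this script is held fixed, and $P_t$ denotes its deterministic variances in the scalar model. We do not condition on the event that this script occurs. Extend the definition of "touched" to round $T+1$ using the label of the output.

**Step 6: Every reachable centre has small variance.** Let $D_t$ consist of the root and all children of nodes touched by round $t$. Every node that is a label in rounds $1,\dots,t$ lies in $D_t$. We claim that
$$P_{t-1}(\nu)\le R^2\qquad\text{for all }\nu\in D_t,\ 1\le t\le T+1. \tag{11}$$

Let $\nu$ be first touched in round $t$, by a query $x$ with label $\lambda$. Let $\mu$ be the parent of $\lambda$. Then $\mu$ is $\nu$ or a descendant of $\nu$, so $\mu$ is not touched by round $t-1$. By (E2) and (G3), $\|x-\theta_\mu\|<r+h$. By (E1), $P_{t-1}(\mu)\le(r+2h)^2$.

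By (I), $\theta_\mu-\theta_\nu$ is independent of $(\mathcal F_{t-1},\theta_\nu)$. Hence
$$P_{t-1}(\nu)\le P_{t-1}(\mu)\le(r+2h)^2 .$$
As $P_t$ is non-increasing in $t$, the same bound holds for every node touched by round $t$.

The triangle inequality for conditional standard deviations now gives $\sqrt{P_{t-1}(\nu\pm)}\le r+2h+\eta\le R$. The root has variance zero. This proves (11).

**Step 7: No leaf is reached.** Let $\lambda\in V$ be the label of any query or of the output. Fix $t\le T$, and let $\mu$ be the deepest node of $D_t$ on the path from the root to $\lambda$.

If $\mu\ne\lambda$, then $\mu$ is not touched by round $t$, since otherwise its children would lie in $D_t$. By (I), $\theta_\lambda-\theta_\mu$ is independent of $(\mathcal F_t,\theta_\mu)$. In either case,
$$P_{t-1}(\lambda)-P_t(\lambda)=P_{t-1}(\mu)-P_t(\mu).$$

In the scalar model, condition on the first $t-1$ rounds. By (11) and $a_k\le1$, the variables $\theta_\mu,Z_{t,1},\dots,Z_{t,B}$ are then jointly Gaussian with variances at most $R^2$. **Lemma 1**, proved after this proof, gives
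$$P_{t-1}(\mu)-P_t(\mu)\le\frac{R^4}{R^2+s^2}.$$
Also $\lambda\in D_{T+1}$, so $P_T(\lambda)\le R^2$ by (11). Summing over $t$,
$$|\lambda|\eta^2=P_0(\lambda)\le R^2+\frac{TR^4}{R^2+s^2}=\Psi(R)<S=M\eta^2 .$$
Thus no label is a leaf. By (10) and (G2), the gradient norm is at least $\epsilon$ at every query and at the output. This proves (b).

Averaging over the losses, every algorithm has risk at least $(1-\zeta)\epsilon^2$. Letting $\zeta\to0$ and $\epsilon\to\epsilon_*$ gives $\mathcal R\ge\epsilon_*^2$. Theorem 1 gives the reverse inequality. ∎

**Lemma 1.** *Let $X,Z_1,\dots,Z_B$ be jointly Gaussian scalars with variances at most $R^2$. Let $Y_i=Z_i-\xi_i$, where the $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of $(X,Z)$. Then*
$$\operatorname{Var}X-\operatorname{Var}(X\mid Y)\le\frac{R^4}{R^2+\sigma^2/B}.$$

*Proof.* Write $\mathbb E[X\mid Y]=\text{const}+\langle c,Y\rangle$. The left side equals
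$$D:=\operatorname{Var}\langle c,Y\rangle=\operatorname{Cov}(X,\langle c,Y\rangle)=\operatorname{Cov}(X,\langle c,Z\rangle).$$
Put $U=\operatorname{Var}\langle c,Z\rangle$. Then $U\le R^2\|c\|_1^2\le BR^2\|c\|^2$, and so
$$D=U+\sigma^2\|c\|^2\ge U\Big(1+\frac{\sigma^2}{BR^2}\Big).$$
By Cauchy–Schwarz, $D^2\le R^2U\le R^2D/(1+\sigma^2/(BR^2))$. This gives the claim. ∎

#### Proof of Theorem 3

Write $\beta=\beta_1$, $k=\frac{1+\beta}{1-\beta}$ and $a=\alpha/\rho$. Let $y_t=w_t-w_{t+1}$ and $D_t=\mathcal L(w_t)-\mathcal L(w_{t+1})$, with $D_{-1}=0$.

By (3), $\mathcal L$ is $\gamma$-Lipschitz, $\|m_t\|\le\gamma$, and each coordinate of $\sqrt{v_t}$ is at most $\gamma$. Hence
$$\|y_t\|\le a\|m_t\|,\qquad\|y_t-am_t\|\le a\gamma^2/\rho .$$
Apply (1) at $x=w_t$, first with $y=w_{t+1}$ and then with $y=w_{t-1}$:
$$D_t\ge a\langle\nabla_t,m_t\rangle-\frac{a\gamma^3}\rho-\frac{Ka^2}2\|m_t\|^2,$$
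$$D_{t-1}\le a\langle\nabla_t,m_{t-1}\rangle+\frac{a\gamma^3}\rho+\frac{Ka^2}2\|m_{t-1}\|^2 .$$
The second inequality is trivial for $t=0$. Subtract $\beta$ times the second from the first, and use $m_t-\beta m_{t-1}=(1-\beta)g_t$:
$$a(1-\beta)\langle\nabla_t,g_t\rangle\le D_t-\beta D_{t-1}+(1+\beta)\frac{a\gamma^3}\rho+\frac{Ka^2}2\big(\|m_t\|^2+\beta\|m_{t-1}\|^2\big). \tag{12}$$
The loss terms telescope:
$$\sum_{t<T}(D_t-\beta D_{t-1})=(1-\beta)\big(\mathcal L(w_0)-\mathcal L(w_T)\big)+\beta D_{T-1}\le(1-\beta)\Delta+a\gamma^2 .$$

Let $G=\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2$. Split $m_t$ into the moving average of the noise and the moving average of the true gradients. The first has second moment at most $s^2/k$, because the noise terms are martingale differences. By Jensen's inequality, the second has time-averaged second moment at most $G$. Minkowski's inequality gives
$$\frac1T\sum_{t<T}\mathbb E\|m_t\|^2\le\big(s/\sqrt k+\sqrt G\big)^2 .$$
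Sum (12), take expectations and divide by $a(1-\beta)T$:
$$G\le\frac\Delta{aT}+\frac{Ka}2\big(s+\sqrt{kG}\big)^2+\frac{\gamma^2}{(1-\beta)T}+\frac{k\gamma^3}\rho .$$
Since $G\le\gamma^2$, this gives $G=O(T^{-1/2})$. Substituting that bound on the right gives $G\le\sqrt{2K\Delta s^2/T}+O(T^{-3/4})$, which is the claim. ∎

#### Proof of Theorem 4

The algorithm uses at most $J(n+m)\le T$ rounds, and $nJ=(1-o(1))T$. Fix $\delta>0$ and put $H=(1+\delta)\sqrt{2K\Delta s^2/T}$.

Call epoch $j$ *live* if it is executed and $H_{j-1}>H$. This is decided before the epoch starts, and the live epochs form an initial segment. In a live epoch the step size $\alpha_t$ is at most $\bar\alpha=2\Delta/(nJH)=O(T^{-1/2})$. All sums below run over live steps or live epochs.

Let $G_j$ be the average of $\|\nabla_t\|^2$ over epoch $j$, and define
$$W=\sum_t\alpha_t\|\nabla_t\|^2=\frac{2\Delta}J\sum_j\frac{G_j}{H_{j-1}},\qquad U_j=\min\Big(1,\frac{\|\nabla\mathcal L(z_j)\|^2}{H_{j-1}}\Big).$$
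With probability $1-O(1/T)$ the following four bounds hold.

1. $\sum_t\alpha_t\langle\nabla_t,\nabla_t-g_t\rangle\le2\gamma^2T^{1/4}\bar\alpha W+T^{-1/4}\log T$. The summands are martingale differences bounded by $2\gamma\alpha_t\|\nabla_t\|$. Apply Hoeffding's lemma with parameter $T^{1/4}$, then Markov's inequality to the resulting exponential supermartingale.
2. $\sum_t\alpha_t^2\|g_t\|^2\le\bar\alpha W+nJ\bar\alpha^2s^2+o(1)$. This is Azuma's inequality, with increments of size $O(1/T)$.
3. $\sum_jU_j\le\sum_jG_j/H_{j-1}+\sqrt{2J\log T}$. This is Azuma's inequality again. We have $U_j\in[0,1]$, and its conditional mean just before $z_j$ is drawn is at most $G_j/H_{j-1}$.
4. In every executed epoch, $\|\hat g_j-\nabla\mathcal L(z_j)\|=O(\sqrt{\log T/m})=o(\sqrt H)$. This follows from Pinelis's inequality [22]: a sum of $m$ Hilbert-space martingale differences of norm at most $c$ has norm at least $y$ with probability at most $2e^{-y^2/(2mc^2)}$.

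Work on this event. Summing (1) over the live steps and using bounds 1 and 2,
$$(1-o(1))W\le\Delta+\tfrac K2nJ\bar\alpha^2s^2+o(1)=\Delta\big(1+(1+\delta)^{-2}\big)+o(1). \tag{13}$$

Suppose that $H_j>H$ for all $j$. Then every epoch is live. Since $\|\hat g_j\|^2\ge H_j>H$, bound 4 gives $U_j\ge(1-o(1))H_j/H_{j-1}$. Using $y\ge1+\log y$,
$$\sum_j\frac{H_j}{H_{j-1}}\ge J+\log\frac H{H_0}=J-O(\log T).$$
Bound 3 then gives $W\ge2\Delta-o(1)$, which contradicts (13) for large $T$.

Hence some $\|\hat g_j\|^2$ is at most $H$, and bound 4 gives $\|\nabla\mathcal L(\hat w)\|^2\le(1+o(1))H$. The complementary event contributes $O(\gamma^2/T)$ to the risk. As $\delta>0$ was arbitrary, the theorem follows. ∎

#### Proof of Corollary 1

Put $a=\sqrt{2\Delta/(QT)}$, and use step size $a\pi_j$ in layer $j$. Summing the layerwise descent inequality gives
$$\Big(1-\tfrac a2\max_j\pi_jK_j\Big)\frac1T\sum_{t<T}\sum_j\pi_j\,\mathbb E\|\nabla_j\mathcal L(w_t)\|^2\le\frac\Delta{aT}+\frac{aQ}2=\sqrt{\frac{2\Delta Q}T}.$$
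A uniformly random iterate therefore attains the stated value.

For the lower bound, put $\Delta_j=\Delta\,\pi_j^2K_j\sigma_j^2/(BQ)$, so that $\sum_j\Delta_j=\Delta$. Let $\mathcal L(w)=\sum_j\mathcal L_j(w^j)$, where the $\mathcal L_j$ are independent instances from Theorem 2 with parameters $(K_j,\Delta_j,\sigma_j)$ and independent noise.

An algorithm for $\mathcal L$ is also an algorithm for $\mathcal L_j$, with the other layers and their noise regarded as part of its seed. Theorem 2 therefore applies to each layer. The minimax risk is at least
$$(1-o(1))\sum_j\pi_j\sqrt{\frac{2K_j\Delta_j\sigma_j^2}{BT}}=(1-o(1))\sqrt{\frac{2\Delta Q}T}.\qquad∎$$
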